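# Monotone subsequences and sharp confidence bands for the CDF under nonstationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under arbitrary dependence, the empirical CDF can stay far from the running average of the conditional CDFs. We ask how far it can be when the sample has no long monotone subsequence. If the longest one contains a fraction $\rho$ of the sample, the answer at a fixed confidence level is of order $\rho\log^{3/4}(2/\rho)$. The upper bound is a time- and value-uniform confidence band that uses only ranks and assumes nothing about the process. The lower bound matches it for every $\rho$, including the exponent $3/4$. Both follow from a finer result that also accounts for binary search tree depth and improves the best known rank-based guarantee.

## 1 Introduction

What must a sample look like for its empirical CDF to be wrong? For dependent data, Mineiro and Howard (2023) measure the error against the running average of the conditional CDFs. Uniform convergence to this target can fail (Rakhlin et al., 2015), so their bands always cover but sometimes remain trivial. Their width guarantee depends on smoothness, which changes with the units of measurement.

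The standard counterexample has a feature that survives any increasing change of units. Its observations close in on one threshold from both sides, so half of them form a monotone subsequence. By Erdős and Szekeres (1935), every sample of size $t$ has a monotone subsequence of length at least $\sqrt t$. We determine the worst possible error at every length between $\sqrt t$ and $t$.

The closest result is due to Hultberg et al. (2026). Up to an iterated logarithm term, their rank-based band has width $\sqrt{d/t}$, where $d$ is the depth of the probed value in the binary search tree of the data. Monotone subsequences carry information that depth does not, and Table 1 shows the gain.

**Contributions**

1. Section 3.1 gives an always valid band whose width depends on both depth and monotone subsequence length. Its guarantee is never worse than the depth guarantee, up to a constant, and can be polynomially better.
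2. Section 3.2 proves a matching lower bound, jointly in both statistics and the sample size. It applies to all valid bands, whether or not they use only ranks.
3. Sections 3.3 and 3.4 treat atoms, unknown reference measures and unbounded importance weights.

**Table 1.** Width guarantees at a fixed confidence level, up to constants. The last two entries for Hultberg et al. are what their depth guarantee implies.

| Reference | Exchangeable data | $\xi$-smooth, unknown reference | Monotone fraction $\rho$ |
|---|---|---|---|
| Mineiro and Howard (2023) | depends on units | depends on units | none |
| Hultberg et al. (2026) | $\sqrt{\log t/t}$ | $(\xi t)^{-1/4}$ | $\sqrt\rho$ |
| This paper | $(\log\log t)^{3/4}/\sqrt t$ | $(\log t)^{3/4}/\sqrt{\xi t}$ | $\rho\log^{3/4}(2/\rho)$, optimal |

## 2 Problem Setting

Let $(X_t)$ be a real-valued process adapted to a filtration $(\mathcal F_t)$. Using regular conditional distributions, define
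$$
\hat F_t(v)=\frac1t\sum_{s\le t}1_{X_s\le v},\qquad \bar F_t(v)=\frac1t\sum_{s\le t}\mathbb P(X_s\le v\mid\mathcal F_{s-1}),
$$
and $S_t(v)=t(\hat F_t(v)-\bar F_t(v))$. A band $(L_t,U_t)$ is a function of $X_{1:t}$. It is *valid* at level $\alpha\in(0,1)$ if, for every adapted process,
$$
\mathbb P\big(\forall t\ge1,\ \forall v\in\mathbb R:\ L_t(v)\le\bar F_t(v)\le U_t(v)\big)\ge1-\alpha .
$$

**Statistics of the order pattern.** A probe $v$ divides the line into two sides, $(-\infty,v]$ and $(v,\infty)$.

- $a_t(v)$ is the length of the longest nondecreasing subsequence of $X_{1:t}$ with all terms at most $v$.
- $b_t(v)$ is the length of the longest strictly decreasing subsequence with all terms above $v$.
- The *approach length* is $m_t(v)=a_t(v)+b_t(v)$.
- An observation is a *record at $v$* if it is strictly closer to $v$ than all earlier observations on its side. The *depth* $d_t(v)$ is the number of records, which is the search depth of $v$ in the binary search tree of $X_{1:t}$.

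Let $\mathrm{LMS}_t$ be the length of the longest subsequence that is nondecreasing or strictly decreasing. The records on each side are monotone, so
$$
1\le d_t(v)\le m_t(v)\le 2\,\mathrm{LMS}_t .
$$

**Additional Notation.** The symbols $c$, $C$ and $\lesssim$ refer to positive universal constants. Put $\ell(n)=\log(1/\alpha)+\log\log(16n)$ and
$$
R(n,m,d)=\min\Big\{\sqrt{nd},\ \ m\log^{3/4}\Big(8+\frac{nd}{m^2}\Big)\Big\}.
$$
Differentiation shows that $R$ is nondecreasing in each argument.

## 3 Derivations

### 3.1 Bounds from Monotone Subsequences

**Lattice labels.** Give $X_s$ the label $(a_{s-1}(X_s),b_{s-1}(X_s))$. The labelling rule is known before $X_s$ arrives, and no label is used twice. Hence a fixed set of lattice points defines a martingale whose fluctuations are controlled by the size of the set.

The labels of a probe $v$ trace a monotone lattice path as time passes. This path separates the observations below $v$ from those above it, apart from those whose labels lie on the path. Thus thresholds, which have infinite sequential complexity, become staircases in a fixed grid. We chain over staircases until it is cheaper to describe the search path of $v$ directly.

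> **Algorithm 1.** Input: data $X_{1:t}$, probe $v$, level $\alpha$.
>
> 1. Compute $m=m_t(v)$, $d=d_t(v)$ and $n=d+t\min\{\hat F_t(v),1-\hat F_t(v)\}$.
> 2. Set $r=C\big(R(n,m,d)+\sqrt{n\,\ell(n)}+\ell(n)\big)$.
> 3. Return $[\hat F_t(v)-r/t,\ \hat F_t(v)+r/t]\cap[0,1]$.

**Theorem 1.** *There is a universal constant $C$ for which Algorithm 1 is valid at every level $\alpha$. In particular, with $\rho_t=\mathrm{LMS}_t/t$, every adapted process satisfies, with probability at least $1-\alpha$,*
$$
\forall t:\quad \sup_v|\hat F_t(v)-\bar F_t(v)|\ \lesssim\ \rho_t\log^{3/4}\frac2{\rho_t}+\sqrt{\frac{\ell(t)}t}. \tag{1}
$$

*Proof.* See Appendix A. ∎

The first branch of $R$ recovers the guarantee of Hultberg et al. (2026). The second is new, and is smaller whenever $m$ is well below $\sqrt{nd}$. Since $\rho_t\ge t^{-1/2}$, the first term of (1) dominates for fixed $\alpha$.

The band is tighter at extreme quantiles. It is unchanged when a strictly increasing map is applied to both data and probe. Patience sorting and a balanced tree maintain its statistics in $O(\log t)$ time per observation or query.

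### 3.2 A Matching Lower Bound

The passage to staircases might seem wasteful, because a sample has at most $t+1$ distinct thresholds while the grid has exponentially many staircases. However, an adapted process can carry out the dynamic program that finds the best staircase and realize its solution as a threshold.

**Theorem 2.** *Let $t\ge4$, $\sqrt t\le m\le t$ and $1\le d\le m$, with $t,m,d$ integers. There are a process $X_{1:t}$ and a random probe $V$ such that, surely,*
$$
\mathrm{LMS}_t\le5m,\qquad d_t(V)\le5d, \tag{2}
$$
*and $S_t(V)\ge cR(t,m,d)$ with probability at least $1/4$.*

*Consequently, every band valid at a level $\alpha<1/4$ has width at least $cR(t,m,d)/t$ at some sample and probe satisfying (2).*

*Proof.* See Appendix B. ∎

Under (2), Algorithm 1 has width $\lesssim R(t,m,d)/t+\sqrt{\ell(t)/t}$. The second term is the usual cost of time-uniformity. Taking $d=m$ shows that the function of $\rho_t$ in (1) is optimal over its entire range. In particular, a sample with no monotone subsequence longer than $5\lceil\sqrt t\rceil$ can have error of order $t^{-1/2}\log^{3/4}t$.

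### 3.3 Extensions

**Discrete Jumps.** Theorem 1 allows ties, but repeated values inflate $a_t$. To avoid this, replace $X_s$ by $(X_s,E_s)$, with independent uniform $E_s\in[0,1]$. Order the pairs lexicographically and probe at $(v,1)$. The target is unchanged, and Appendix A uses only the order, so coverage is preserved. We break ties this way in the next result.

**Unknown Reference Measure.** Monotone subsequences can be bounded without knowing the measure relative to which the data are smooth.

**Corollary 3.** *Fix $t\ge16$. Each of the following bounds for Algorithm 1 holds with probability at least $1-t^{-2}$.*

*(a) If the conditional law of each $X_s$, $s\le t$, is at most $\mu/\xi$ for a fixed probability measure $\mu$, then*
$$
\sup_v\,(U_t(v)-L_t(v))\lesssim\frac{\log^{3/4}(2+\xi t)}{\sqrt{\xi t}}+\sqrt{\frac{\ell(t)}t}.
$$
*(b) If $X_{1:t}$ is exchangeable, then*
$$
\sup_v\,(U_t(v)-L_t(v))\lesssim\frac{(\log\log t)^{3/4}+\sqrt{\log(1/\alpha)}}{\sqrt t}.
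$$

*Proof.* See Appendix C. ∎

The algorithm uses neither $\mu$ nor $\xi$. When the reference measure is known, Mineiro and Howard (2023) need only the averaged law to be smooth, and their dependence on $1/\xi$ is logarithmic.

### 3.4 Importance-Weighted Variant

Suppose we observe adapted pairs $(W_s,X_s)$ with $W_s\ge0$ and $\mathbb E[W_s\mid\mathcal F_{s-1}]=1$. The target is
$$
\bar F^W_t(v)=\frac1t\sum_{s\le t}\mathbb E[W_s1_{X_s\le v}\mid\mathcal F_{s-1}].
$$
For $k\ge0$, consider the subsequence of $X_{1:t}$ with $W_s>2^k-1$. Let $N_k$ be its length, and let $m_k,d_k$ be its approach length and depth at $v$. Define the finite sum
$$
r_t(v)=C\sum_{k:\,N_k\ge1}2^k\Big(R(N_k,m_k,d_k)+\sqrt{N_k\big(\ell(N_k)+\log(k+1)\big)}\Big).
$$

**Theorem 4.** *For a universal $C$, with probability at least $1-\alpha$, for all $t$ and $v$,*
$$
\frac1t\sum_{s\le t}W_s1_{X_s\le v}-\frac{r_t(v)}t\ \le\ \bar F^W_t(v)\ \le\ 1-\frac1t\sum_{s\le t}W_s1_{X_s>v}+\frac{r_t(v)}t .
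$$

*Proof.* See Appendix D. ∎

Coverage requires no bound on the range or variance of the weights.

## 4 Examples

### 4.1 The i.i.d. setting

For i.i.d. data, the approach length is $O(\sqrt t)$ and the depth is $O(\log t)$. Depth alone gives width $\sqrt{\log t/t}$, and (1) alone gives $t^{-1/2}\log^{3/4}t$. Together they leave only $O(\log\log t)$ scales to chain over, which explains Corollary 3(b).

Hultberg et al. (2026) ask whether validity under arbitrary dependence forces the gap between their rate and the iterated logarithm rate. Corollary 3(b) reduces that gap to a factor $(\log\log t)^{1/4}$, but does not close it.

### 4.2 Nonstationary

Consider the linear trend $X_s=s/t+E_s$ for $s\le t$, with independent uniform $E_s\in[0,1]$. Every running maximum in the first half of the stream is a record at $v=3/2$.

Divide that half into blocks of $2w$ steps, where $w=\lceil\sqrt t\rceil$. In a block starting after time $s_0$, each of the last $w$ observations exceeds $1+s_0/t$ with probability at least $w/t$. Independently across blocks, some observation does so with probability at least $1-1/e$, and the block then contains a running maximum. Hence $d_t(3/2)\gtrsim\sqrt t$ with probability tending to one.

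The depth guarantee is therefore no better than $t^{-1/4}$. Corollary 3(a), with $\xi=1/2$, gives $t^{-1/2}\log^{3/4}t$. The same holds after any unknown strictly increasing transformation of the stream.

## 5 Related Work

For i.i.d. data, fixed-time bands are due to Dvoretzky et al. (1956) and Massart (1990), and Howard and Ramdas (2022) give time-uniform bands at the iterated logarithm rate. Mineiro and Howard (2023) introduced the problem studied here and suggested that invariance to monotone transformations might be achievable. Hultberg et al. (2026) achieved it, and also treated importance weights. Appendix A.1 is a version of their search-path argument.

For smoothed online learning with an unknown base measure, Blanchard (2025) proves regret $O(\sqrt{t/\xi}\,\log^{5/2}t)$ for a fixed VC class, and Chen and Yu (2026) treat regression. These results assume smoothness. Here it affects only the width, and coverage does not depend on it.

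Our labels come from Seidenberg's (1959) proof of the Erdős–Szekeres theorem. The exponent $3/4$ is that of random up-right matching (Shor, 1986; Rhee and Talagrand, 1988; Leighton and Shor, 1989; Coffman and Shor, 1991). Lemmas 8 and 9 adapt the multiscale upper and lower bound arguments of that literature, and we claim no novelty for those ideas. To our knowledge, the reductions in both directions between adapted CDF estimation and staircases are new, as are the resulting rates.

## 6 Discussion

Depth and monotone subsequence length determine the worst-case error of the empirical CDF up to constants, apart from the cost of time-uniformity. This is optimality over all samples with given statistics. It does not imply optimal logarithmic factors in the particular models of Corollary 3.

We have not optimized constants and make no claim of a gain at practical sample sizes. The longest increasing and decreasing subsequences give the first row and column of the Robinson–Schensted diagram of the sample. It would be interesting to know the worst-case error given the whole diagram.

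## References

- M. Blanchard. Agnostic smoothed online learning without knowledge of the base measure. arXiv:2410.05124, 2025.
- X. Chen and Y. Yu. Agnostic smoothed online regression with adversarial responses. arXiv:2609.32478, 2026.
- E. G. Coffman and P. W. Shor. A simple proof of the $O(\sqrt n\log^{3/4}n)$ upright matching bound. *SIAM J. Discrete Math.*, 1991.
- A. Dvoretzky, J. Kiefer and J. Wolfowitz. Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. *Ann. Math. Statist.*, 1956.
- P. Erdős and G. Szekeres. A combinatorial problem in geometry. *Compositio Math.*, 1935.
- X. Fan, I. Grama and Q. Liu. Exponential inequalities for martingales with applications. *Electron. J. Probab.*, 2015.
- S. R. Howard and A. Ramdas. Sequential estimation of quantiles with applications to A/B testing and best-arm identification. *Bernoulli*, 2022.
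- B. Hultberg, D. Zachariah and A. H. Ribeiro. Anytime valid confidence bands for distribution functions. arXiv:2610.36149, 2026.
- T. Leighton and P. W. Shor. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica*, 1989.
- P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 1990.
- P. Mineiro and S. R. Howard. Time-uniform confidence bands for the CDF under nonstationarity. arXiv:2302.14248, 2023.
- A. Rakhlin, K. Sridharan and A. Tewari. Sequential complexities and uniform martingale laws of large numbers. *Probab. Theory Related Fields*, 2015.
- W. T. Rhee and M. Talagrand. Exact bounds for the stochastic upward matching problem. *Trans. Amer. Math. Soc.*, 1988.
- A. Seidenberg. A simple proof of a theorem of Erdős and Szekeres. *J. London Math. Soc.*, 1959.
- P. W. Shor. The average-case analysis of some on-line algorithms for bin packing. *Combinatorica*, 1986.
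- I. Waudby-Smith, L. Wu, A. Ramdas, N. Karampatziakis and P. Mineiro. Anytime-valid off-policy inference for contextual bandits. arXiv:2210.10768, 2022.

## A Proof of Theorem 1

We prove a version with marks, which also yields Theorem 4. Let $(X_s,\omega_s)$ be adapted, with $\omega_s\in[0,1]$ and conditional law $P_s$ given $\mathcal F_{s-1}$. Call time $s$ *active* if $\omega_s>0$. Throughout this appendix, $a_t,b_t,m_t,d_t$ are computed from the active observations. For a half-line $H$, put
$$
S_t(H)=\sum_{s\le t}\Big(\omega_s1_H(X_s)-\int\omega1_H(x)\,P_s(dx,d\omega)\Big).
$$

**Proposition 5.** *With probability at least $1-\alpha$, the following holds for every $t$ from the first active time on, every $v$, and both sides $H$ of $v$. With $m=m_t(v)$, $d=d_t(v)$ and $n=d+\#\{\text{active }s\le t:X_s\in H\}$,*
$$
|S_t(H)|\lesssim R(n,m,d)+\sqrt{n\,\ell(n)}+\ell(n).
$$

When $\omega_s\equiv1$, the two sides have opposite deviations. Choosing the side with fewer observations proves the validity of Algorithm 1. For (1), use $n\le2t$, $d\le m\le2\,\mathrm{LMS}_t$ and the monotonicity of $R$. The term $\ell(t)/t$ can be dropped because the left side of (1) is at most one.

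We write the proof for $H=(-\infty,v]$ and treat the other side in Appendix A.5.

### A.1 Fixed tests and search paths

A *test* $\psi$ is a sequence of random functions $\psi_s:\mathbb R\to[-1,1]$, each jointly measurable with respect to $\mathcal F_{s-1}$ and the Borel sets. Define
$$
Z_t(\psi)=\sum_{s\le t}\Big(\omega_s\psi_s(X_s)-\int\omega\psi_s(x)\,P_s(dx,d\omega)\Big),
$$
which is linear in $\psi$. Let $Q_t(\psi)$ count the active $s\le t$ with $\psi_s(X_s)\ne0$. The following bound is standard; compare Fan et al. (2015).

**Lemma 6.** *Fix a test $\psi$ and $q,y>0$. With probability at least $1-2e^{-y}$, we have $|Z_t(\psi)|\le2\sqrt{qy}+2y$ for all $t$ with $Q_t(\psi)\le q$.*

*Proof.* Let $Y_s=\omega_s\psi_s(X_s)$ and $0<\lambda\le1/2$. Since $e^{z-z^2}\le1+z$ for $z\ge-1/2$, the processes $\exp(\pm\lambda Z_t-\lambda^2\sum_{s\le t}Y_s^2)$ are supermartingales. By Ville's inequality, $|Z_t|\le\lambda Q_t+y/\lambda$ for all $t$ with the stated probability. Take $\lambda=\min\{1/2,\sqrt{y/q}\}$. ∎

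Each word in $\{0,1\}^D$ defines two tests. Start with endpoints $x^-=-\infty$ and $x^+=\infty$. When an active observation falls strictly between them, it replaces $x^-$ or $x^+$ according to the next unread letter. Stop updating when the word is exhausted. Using the endpoints in force before time $s$, put
$$
\chi_s^-(x)=1_{x\le x^-},\qquad \chi_s^+(x)=1_{x<x^+}.
$$

If $d=d_t(v)\le D$, choose a word whose first $d$ letters give the sides of the records at $v$. Then $\chi_s^-\le1_H\le\chi_s^+$ everywhere for $s\le t$. Among active observations, the two tests differ only at the records. Therefore
$$
Z_t(\chi^+)-d\le S_t(H)\le Z_t(\chi^-)+d,\qquad Q_t(\chi^\pm)\le n. \tag{3}
$$

Fix $D\le N$ and $y\ge1$. Apply Lemma 6 with parameters $(N,D+y)$ to all $2\cdot2^D$ tests. Outside an event of probability at most $4e^{-y}$,
$$
|S_t(H)|\lesssim\sqrt{ND}+\sqrt{Ny}+y\qquad\text{whenever }n\le N,\ d\le D. \tag{4}
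$$

### A.2 Thresholds as staircases

Write $z_s(x)=(a_s(x),b_s(x))$. Both coordinates are nondecreasing in $s$. As $x$ increases, $a_s(x)$ is nondecreasing and $b_s(x)$ is nonincreasing. The *label* of $X_s$ is $z_{s-1}(X_s)$.

Active observations have distinct labels. Indeed, let $r<s$ be active. If $X_r\le X_s$, appending $X_r$ to a subsequence counted by $a_{r-1}(X_r)$ shows that $a_{s-1}(X_s)>a_{r-1}(X_r)$. If $X_r>X_s$, the same argument gives $b_{s-1}(X_s)>b_{r-1}(X_r)$.

Fix a positive integer $M$ and the box $\mathcal B=\{0,\dots,M-1\}^2$. Use the rotated coordinates
$$
u=\frac{a+b}{2M},\qquad h=\frac{a-b}{2M}.
$$
For a function $g$ on $[0,1]$, define the test $\phi[g]$ by setting $(a,b)=z_{s-1}(x)$ and
$$
\phi[g]_s(x)=\begin{cases}1_{h\le g(u)},&(a,b)\in\mathcal B,\\ 1_{a<M},&(a,b)\notin\mathcal B.\end{cases}
$$

**Lemma 7.** *(i) For 2-Lipschitz $g$ and $\tilde g$,*
$$
Q_t(\phi[g]-\phi[\tilde g])\le2M^2\|g-\tilde g\|_1+12M .
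$$
*(ii) Suppose $m_t(v)<M$. There is a 1-Lipschitz $f$ with $f(0)=0$ such that, for every 2-Lipschitz $g$, the test $\phi[g]$ disagrees with $1_H$ on at most $2M^2\|g-f\|_1+12M$ active observations up to time $t$. All of these have labels in $\mathcal B$.*

*Proof.* Consider a point $(a,b)\in\mathcal B$ lying weakly between the graphs of $g$ and $\tilde g$. In rotated coordinates, the square $[a,a+1)\times[b,b+1)$ has area $1/(2M^2)$, and each coordinate moves by at most $1/M$ from its value at $(a,b)$. The square therefore lies in the region
$$
0\le u\le1,\qquad \min(g,\tilde g)(u)-3/M\le h\le\max(g,\tilde g)(u)+3/M,
$$
which has area $\|g-\tilde g\|_1+6/M$. The squares are disjoint, so there are at most $2M^2\|g-\tilde g\|_1+12M$ such points. Distinctness of labels gives (i).

For (ii), the points $z_0(v),\dots,z_t(v)$ lie in $\mathcal B$ and are nondecreasing in both coordinates. Any two thus satisfy $|h-h'|\le|u-u'|$. Linear interpolation and constant extension give a 1-Lipschitz $f$ through all of them, with $f(0)=0$.

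Let $X_s$ have label $(a,b)$. If $a\ge M$, then $X_s>v$. If $b\ge M$, then $X_s<v$. So there is no disagreement outside $\mathcal B$.

Inside $\mathcal B$, let $(u,h)$ and $(u',h')$ be the rotated coordinates of $z_{s-1}(X_s)$ and $z_{s-1}(v)$. If $X_s\le v$, then $a\le a_{s-1}(v)$ and $b\ge b_{s-1}(v)$. Hence $h'-h\ge|u'-u|$, and
$$
h\le f(u')-|u'-u|\le f(u).
$$
Likewise, $X_s>v$ implies $h\ge f(u)$. Every disagreement therefore lies weakly between the graphs of $f$ and $g$, and the same count applies. ∎

### A.3 Coding a staircase

Fix integers $0\le j_0\le j_1$, and put $J=j_1-j_0+1$ and $\delta=J^{-1/2}$. A *code of level* $j\in\{j_0,\dots,j_1\}$ is an integer array $(\kappa_{i,p})$ with $j_0\le i\le j$ and $1\le p\le2^i$.

It determines functions $g_{j_0},\dots,g_j$. Each $g_i$ vanishes at zero and is affine between consecutive nodes $p2^{-i}$. The successive increments of $g_{j_0}$ are $\delta2^{-j_0}\kappa_{j_0,p}$. For $i>j_0$,
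$$
(g_i-g_{i-1})(p2^{-i})=\delta2^{-i}\kappa_{i,p}.
$$

The *length* of the code is $c_j=\sum_{i,p}(2+|\kappa_{i,p}|)$. Since $\sum_{\kappa\in\mathbb Z}e^{-2-|\kappa|}<1/2$,
$$
\sum_{j}\ \sum_{\text{codes of level }j}e^{-c_j}\le\sum_{j\ge0}2^{-2^j}\le1. \tag{5}
$$

**Lemma 8.** *Let $f$ be 1-Lipschitz with $f(0)=0$. There are a code of level $j_1$ and numbers $\eta_j\in[0,10]$ with $\sum_j\eta_j\le10\sqrt J$ such that each $g_j$ is 2-Lipschitz and*
$$
\|g_j-f\|_\infty\le2^{1-j},\qquad c_j\le2^j\sqrt J\,\eta_j,\qquad \|g_j-g_{j-1}\|_1\le2^{-j}\eta_j .
$$
*Here $c_j$ is the length of the code truncated to level $j$, and the last inequality is for $j>j_0$.*

*Proof.* Let $f_j$ interpolate $f$ linearly at the nodes $p2^{-j}$. Obtain $g_j$ by rounding the node values down to multiples of $\delta2^{-j}$. Then $0\le f_j-g_j\le\delta2^{-j}$, which gives the Lipschitz and uniform bounds. The values of $g_{j-1}$ at level-$j$ nodes are also multiples of $\delta2^{-j}$, so these functions come from a code.

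Put $e_{j_0}=\|f'_{j_0}\|_2$ and $e_j=\|f_j'-f_{j-1}'\|_2$ for $j>j_0$. The $f_j'$ are the dyadic conditional expectations of $f'$. Hence $\sum e_j^2\le1$ and $\sum e_j\le\sqrt J$.

For $j>j_0$, the function $f_j-f_{j-1}$ consists of disjoint tents of base $2^{1-j}$, whose absolute heights sum to at most $e_j$. It differs from $g_j-g_{j-1}$ by at most $2\delta2^{-j}$. Thus
$$
\sum_p|\kappa_{j,p}|\le2^j(2+e_j/\delta),\qquad\|g_j-g_{j-1}\|_1\le2^{-j}(2\delta+e_j).
$$
The first inequality also holds at $j_0$, since the absolute increments of $f_{j_0}$ sum to at most $e_{j_0}$. All claims now follow with
$$
\eta_j=\sum_{i=j_0}^j2^{i-j}(4\delta+e_i).\qquad∎
$$

### A.4 Chaining

Fix $y\ge1$ and powers of two $N,M,D$ with $D\le M$ and $M^2\le ND$. Put $V_j=M^22^{-j}$. Define $j_0$ by $2^{j_0}=\max\{1,M^2/N\}$, so that $V_{j_0}=\min\{M^2,N\}$ and $2^{j_0}\le D$. Let $j_1$ be the least $j\ge j_0$ with $2^j=D$ or $V_j\le y$. Then, for $j_0\le j\le j_1$,
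$$
J\le1+\log_2\frac{ND}{M^2},\qquad 2^j\le D\le M\le V_j\le N2^{j_0-j}. \tag{6}
$$
Moreover, $y<2V_j$ for $j_0<j\le j_1$.

Apply Lemma 6 with parameters $(q,\gamma+y)$ to every test in the following table. Each row ranges over the codes of the relevant level, and the last row also ranges over words in $\{0,1\}^D$.

| Row | Test | $q$ | $\gamma$ |
|---|---|---|---|
| 1 | $\phi[-1]$ | $N$ | $0$ |
| 2 | $\phi[g_{j_0}]-\phi[-1]$ | $17V_{j_0}$ | $c_{j_0}$ |
| 3 | $\phi[g_j]-\phi[g_{j-1}]$, for $j_0<j\le j_1$ | $2M^2\lVert g_j-g_{j-1}\rVert_1+12M$ | $c_j$ |
| 4 | $\chi^\pm-\phi[g_{j_1}]$ | $17V_{j_1}$ | $c_{j_1}+D$ |

This countable family is fixed in advance. By (5), its total failure probability is at most $8e^{-y}$. Work outside the failure event, and take any $t,v$ with $n\le N$, $m<M$ and $d\le D$. Choose the word from (3), the function $f$ from Lemma 7, and its code from Lemma 8.

**The counts are admissible.** By Lemma 7(ii) and (6), $\phi[g_j]$ disagrees with $1_H$ on at most $4V_j+12M\le16V_j$ active observations. We check that $Q_t\le q$ in each row.

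1. The test $\phi[-1]$ vanishes on labels in $\mathcal B$ and agrees with $1_H$ elsewhere, so its count is at most $N$.
2. This test is nonzero only on labels in $\mathcal B$ where $\phi[g_{j_0}]=1$. Its count is at most $\min\{M^2,N+16V_{j_0}\}\le17V_{j_0}$.
3. This is Lemma 7(i).
4. The count is at most $d+16V_{j_1}\le17V_{j_1}$.

**Summing the bounds.** The chosen tests add up to $\chi^\pm$. Each contributes at most $2(\sqrt{qy}+y+\gamma+\sqrt{q\gamma})$ to $|Z_t(\chi^\pm)|$.

First consider $\sqrt{qy}+y$. Rows 1, 2 and 4 have $q\le17N$ and contribute $O(\sqrt{Ny}+y)$. Row 3 has $q\le2V_j\eta_j+12M\le32V_j$ and $y<2V_j$. It contributes $O(\sum_j\sqrt{V_jy})=O(\sqrt{Ny})$.

Next, $c_j\le10\sqrt J\,2^j$ and $2^{j_1}\le D\le M$. So the terms $\gamma$ sum to $O(M\sqrt J)$.

Finally consider $\sqrt{q\gamma}$. We have $V_jc_j\le10M^2\sqrt J$, and the definition of $j_1$ gives $V_{j_1}D\le M^2+Ny$. Rows 2 and 4 therefore contribute $O(MJ^{1/4}+\sqrt{Ny})$. Row 3 contributes at most
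$$
\sum_j\sqrt{(2V_j\eta_j+12M)\,2^j\sqrt J\,\eta_j}\ \lesssim\ J^{1/4}\sum_j\big(M\eta_j+\sqrt{M2^j}\big)\ \lesssim\ MJ^{3/4}.
$$

Together with (3) and (6), this proves
$$
|S_t(H)|\lesssim M\log^{3/4}\Big(8+\frac{ND}{M^2}\Big)+\sqrt{Ny}+y. \tag{7}
$$

### A.5 Union bound

For $H=(v,\infty)$, replace $\chi^\pm$ by $1-\chi^\mp$ and $\phi[g_j]$ by $1-\phi[g_j]$, and start the chain at $1-\phi[1]$. This initial test again vanishes on $\mathcal B$ and agrees with $1_H$ elsewhere, so every estimate is unchanged.

For $N=2^i$, $i\ge0$, take $y=\log(24(i+2)^4/\alpha)$. There are at most $(i+1)^2$ choices of powers of two $D,M\le N$. Thus (4) and (7) hold for all admissible parameters and both sides, except with probability at most
$$
\sum_{i\ge0}\frac{24(i+1)^2\,\alpha}{24(i+2)^4}<\alpha .
$$

Given $t,v,H$, choose the least powers of two with $N\ge n$, $D\ge d$ and $M>m$. Each is within a factor two of its target. Also $D\le\min\{M,N\}$ and $y\lesssim\ell(n)$.

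If $M^2\le ND$, then (4) and (7) give the two branches of $R$. Otherwise $\sqrt{nd}<2m$, so $\sqrt{nd}\le2R(n,m,d)$ and (4) suffices. This proves Proposition 5. ∎

## B Proof of Theorem 2

### B.1 The best staircase

**Lemma 9.** *Let $\zeta_{i,j}$, $1\le i,j\le k$, be independent, each a sum of $p^2$ independent fair signs. Then*
$$
G=\max_{0\le j_1\le\dots\le j_k\le k}\ \sum_{i=1}^k\sum_{j\le j_i}\zeta_{i,j}
$$
*satisfies $\mathbb EG\ge c\,pk\log^{3/4}(2k)$.*

*Proof.* By the second and fourth moments, the positive part of a sum of $q$ fair signs has mean at least $\sqrt q/4$. Comparing the empty and full staircases settles $k<16$.

Otherwise, put $J=\lfloor\log_{16}k\rfloor$, $\delta=1/(4\sqrt J)$ and $w_l=8^{1-l}$. Then $k\delta w_l\ge4$ for $l\le J$. Place $\zeta_{i,j}$ at $(i/k,j/k)$, and start from $f_0(x)=x$.

At stage $l=1,\dots,J$, divide $[0,1]$ into intervals of length $w_l$. On each, $f_{l-1}$ is affine. Call an interval $I$ *usable* if the slope there is at least $\delta$. Its *core* is
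$$
\{(x,y):\ x\text{ is in the middle half of }I,\ \ |y-f_{l-1}(x)|\le\delta w_l/8\}.
$$
On each usable $I$, add the tent $\delta\operatorname{dist}(x,\mathbb R\setminus I)$ if the variables in the core have nonnegative sum, and subtract it otherwise. Call the result $f_l$. Either choice keeps the function nondecreasing with endpoint values $0$ and $1$.

A core lies strictly between the two candidate graphs, hence inside the unit square. It contains at least
$$
\lfloor kw_l/2\rfloor\lfloor k\delta w_l/4\rfloor\ge k^2\delta w_l^2/32
$$
sites. Its vertical distance from the graph of $f_l$ is at least $\delta w_l/8$. All later graphs and cores stay within $\sum_{l'>l}\delta w_{l'}/2\le\delta w_l/14$ of that graph.

It follows that the cores are disjoint, so each consists of variables not examined before. A core lies entirely below the final graph if its sum is nonnegative, and entirely above otherwise. The variables never examined have conditional mean zero given the examined ones.

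The functions $f_l'-f_{l-1}'$ are orthogonal in $L^2[0,1]$ and bounded by $\delta$. Thus $\|f_{l-1}'-1\|_2^2\le J\delta^2=1/16$. Unusable intervals have slope below $1/4$, so their total length is at most $1/9$. Each stage therefore has at least $1/(2w_l)$ cores. Taking $j_i=\lfloor kf_J(i/k)\rfloor$ gives
$$
\mathbb EG\ge\sum_{l=1}^J\frac1{2w_l}\cdot\frac{pkw_l}4\sqrt{\frac\delta{32}}\ \gtrsim\ pkJ^{3/4}.\qquad∎
$$

### B.2 The process

**Parameters.** Let $t_0$ be the largest power of four at most $t/4$. Let $d_0$ be the largest power of four at most $\min\{d,t_0\}$. Let $m_0$ be the largest power of two at most $\min\{m,\sqrt{t_0d_0}\}$. Then $m_0\ge\max\{d_0,\sqrt{t_0}\}$, so
$$
p=m_0/d_0,\qquad k=t_0d_0/m_0^2,\qquad r=m_0^2/t_0
$$
are positive integers. They satisfy $rk=d_0$, $rkp=m_0$ and $rk^2p^2=t_0$.

We have $t_0\ge t/16$ and $d_0\ge d/64$. Either $m_0=\sqrt{t_0d_0}\gtrsim\sqrt{td}$, or else $m_0>m/2$ and $k\gtrsim td/m^2$. In both cases,
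$$
R(t,m,d)\lesssim m_0\log^{3/4}(2k). \tag{8}
$$

**Batches.** One can order $q^2$ distinct numbers with no monotone subsequence longer than $q$: use $q$ increasing runs of length $q$, each below the previous run. Fix distinct *filler* values $y_1,\dots,y_t>1$ with no monotone subsequence longer than $\lceil\sqrt t\rceil$.

A *batch* in a closed interval $K\subset(0,1)$ first outputs the two endpoints of $K$. It then goes through $p^2$ distinct interior points, ordered with no monotone subsequence longer than $p$. For each it draws a fresh fair sign. It outputs the point if the sign is $+1$, and the filler $y_s$ of the current time otherwise.

We use the natural filtration. If the signs sum to $\zeta$, the batch adds $\zeta/2$ to $S(v)$ for $\max K<v<1$. It adds nothing for $v<\min K$.

**Phases.** A *phase* starts from an open interval $I$. Choose disjoint open intervals $I_{0,0}<\dots<I_{0,k}$ inside $I$, and set $\Delta_0\equiv0$. For each row $i=1,\dots,k$, do the following.

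1. Let $\pi(j)$ be the smallest maximizer of $\Delta_{i-1}$ on $\{0,\dots,j\}$. Then $\pi$ is nondecreasing and $\pi(j)\le j$.
2. Choose disjoint nondegenerate intervals
$$
I_{i,0}<K_{i,1}<I_{i,1}<\dots<K_{i,k}<I_{i,k},
$$
with each $I_{i,j}$ open and each $K_{i,j}$ closed. Require $I_{i,j}$ and, for $j<k$, $K_{i,j+1}$ to lie in $I_{i-1,\pi(j)}$. This is possible because $\pi$ is nondecreasing.
3. Run batches in $K_{i,1},\dots,K_{i,k}$, in that order, with sign sums $\zeta_{i,1},\dots,\zeta_{i,k}$. Set
$$
\Delta_i(j)=\Delta_{i-1}(\pi(j))+\sum_{j'\le j}\zeta_{i,j'} .
$$

By induction, $I_{i,j}$ meets no batch interval used so far, and the phase has so far added $\Delta_i(j)/2$ to $S(v)$ for every $v\in I_{i,j}$. The recursion gives $\max_j\Delta_k(j)=G$, with $G$ as in Lemma 9. The phase returns a maximizing interval $I_{k,j}$.

The full process outputs $X_1=1$ and then runs $r$ phases. The first starts from $(0,1)$, and each later one starts from the interval just returned. This takes $1+rk^2(p^2+2)\le4t_0\le t$ steps. Output fillers for the remaining steps, and let $V$ be the midpoint of the last returned interval. Then
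$$
2S_t(V)=G_1+\dots+G_r,
$$
where the $G_i$ are independent copies of $G$.

### B.3 Verification

**Monotone subsequences.** Fix a phase. A decreasing subsequence meets at most one batch interval in each row.

For increasing subsequences, note that $I_{i,j}<K_{i',j'}$ whenever $i'\le i$ and $j'>j$. For $i'=i$ this is step 2. For $i'<i$ it follows inductively from $I_{i,j}\subset I_{i-1,\pi(j)}$ and $\pi(j)\le j$. Since $K_{i,j}\subset I_{i-1,\pi(j-1)}$, we obtain
$$
K_{i,j}<K_{i',j'}\qquad\text{for }i'<i,\ j'\ge j .
$$
An increasing subsequence therefore visits batch intervals with strictly increasing column indices.

So any monotone subsequence meets at most $k$ batch intervals per phase, and takes at most $p+2$ points from each. Counting $X_1$ and the fillers,
$$
\mathrm{LMS}_t\le1+rk(p+2)+\lceil\sqrt t\rceil\le5m .
$$

**Depth.** No filler is a record at $V$, because $V<X_1=1$. No interior point of a batch is a record either, because an endpoint closer to $V$ precedes it. The records on each side are monotone, so they include at most $2k$ endpoints per phase. Hence $d_t(V)\le1+4rk\le5d$.

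**Deviation.** Let $T=2S_t(V)$. Lemma 9 gives $\mathbb ET\ge cm_0\log^{3/4}(2k)$. Changing one of the $t_0$ signs changes $T$ by at most two, so the Efron–Stein inequality gives $\operatorname{Var}T\le t_0=m_0^2/r$.

If $r\log^{3/2}(2k)\ge8/c^2$, Chebyshev's inequality gives $T\ge\mathbb ET/2$ with probability at least $1/2$.

Otherwise $r$ and $k$ are bounded by universal constants, so $m_0\log^{3/4}(2k)\lesssim kp$. Since every $G_i\ge0$, $T$ is at least the sum of the $k^2p^2$ signs in the first phase. A sum of $q$ fair signs is at least $c'\sqrt q$ with probability at least $1/4$, for a universal $c'>0$. Indeed, it is positive with probability at least $1/4$ for every $q$, and the central limit theorem handles large $q$.

In both cases, (8) gives $S_t(V)\gtrsim R(t,m,d)$ with probability at least $1/4$.

**Bands.** A deterministic process has $\bar F_t=\hat F_t$, so a valid band contains $\hat F_t$ on every sample. For the process above, continued arbitrarily after time $t$, it also contains $\bar F_t$ with probability greater than $3/4$. With positive probability, therefore, it contains both while $S_t(V)\ge cR(t,m,d)$. Its width at $V$ is then at least $cR(t,m,d)/t$. ∎

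## C Proof of Corollary 3

After tie-breaking, the reference measure in (a) becomes $\mu\otimes\mathrm{Unif}[0,1]$, which has no atoms. By iterated conditioning, the joint law of any $k$ observations is at most $\xi^{-k}$ times the $k$-fold product of this measure. They are therefore monotone with probability at most $2\xi^{-k}/k!$. In (b) the ranks form a uniform permutation, so the same bound holds with $\xi=1$.

For $k=\lceil e^2\sqrt{t/\xi}\rceil$,
$$
\mathbb P(\mathrm{LMS}_t\ge k)\le2\binom tk\frac{\xi^{-k}}{k!}\le2\Big(\frac{e^2t}{\xi k^2}\Big)^k\le2e^{-2k}\le\frac1{2t^2}.
$$
Outside this event, $R(n,m,d)\le R(2t,2k,2k)\le2k\log^{3/4}(8+t/k)$ at every probe. Since the width is at most one, the term $\ell(n)/t$ can again be dropped. This proves (a).

For (b), give each gap between observations the weight $2^{\text{depth}}$. Observation $s$ falls uniformly among the $s$ existing gaps and replaces the chosen gap by two of twice its weight. The expected total weight at time $t$ is thus
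$$
\prod_{s\le t}(1+3/s)=\binom{t+3}3 .
$$
By Markov's inequality, $\max_vd_t(v)\le C\log t$ except with probability at most $1/(2t^2)$. On both good events,
$$
R(n,m,d)\le R(2t,2k,C\log t)\lesssim\sqrt t\,(\log\log t)^{3/4}.\qquad∎
$$

## D Proof of Theorem 4

Put $\omega_s^{(k)}=\min\{1,\,2^{-k}(W_s-2^k+1)_+\}$. Then $W_s=\sum_{k\ge0}2^k\omega_s^{(k)}$, and $\omega^{(k)}_s>0$ exactly when $W_s>2^k-1$. Apply Proposition 5 to these marks at level $\alpha_k=\alpha/((k+1)(k+2))$. The levels sum to $\alpha$.

The deviation $S_t^{(k)}(H)$ is always at most $N_k$, because its compensator is nonnegative. In particular, it is nonpositive when $N_k=0$.

When $N_k\ge1$, we have $n\le2N_k$, and the logarithmic term at level $\alpha_k$ is of order $y_k=\ell(N_k)+\log(k+1)$. Using Proposition 5 if $y_k\le N_k$, and the bound $N_k$ otherwise, gives
$$
S_t^{(k)}(H)\lesssim R(N_k,m_k,d_k)+\sqrt{N_ky_k}.
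$$

Multiply by $2^k$ and sum over $k$, using monotone convergence for the compensators. For both sides $H$ of $v$,
$$
\sum_{s\le t}W_s1_H(X_s)-\sum_{s\le t}\mathbb E[W_s1_H(X_s)\mid\mathcal F_{s-1}]\le r_t(v).
$$
The side $(-\infty,v]$ gives the lower bound. Following Waudby-Smith et al. (2022), the side $(v,\infty)$ and the identity $\mathbb E[W_s\mid\mathcal F_{s-1}]=1$ give the upper bound. ∎
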